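# A Short Proof of the Corrected Sensitivity Bound for Riemannian Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-squashing in a graph neural network (GNN) is commonly measured by the Jacobian of one node's output with respect to another node's input. Balla (2023) stated a curvature-dependent bound on this Jacobian for networks whose features lie on a Riemannian manifold. As printed, that bound is false in each of its three non-flat cases. Its spherical factor must be inverted, and its radii must account for the intermediate nodes as well as the output node. We prove the corrected bound directly from the Jacobi equation, with no comparison theorem and no case analysis on the signs of the curvature bounds. We also show that the corrected constant is attained at every depth.

## 1 Introduction

A message-passing network stores what it learns about a growing neighborhood in a vector of fixed size. Distant inputs may then have little effect on a node's output, a problem known as *over-squashing* [1]. Topping et al. [2] and Di Giovanni et al. [3] quantified the effect by bounding feature Jacobians with powers of the normalized adjacency matrix. Balla [4, Theorem 1] carried this analysis over to a variable-curvature version of the networks of Liu et al. [5].

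The argument in [4] is the only one we know for that theorem. It quotes a form of Rauch's comparison theorem [6], separates four curvature cases, and inducts on the depth. Two of its steps fail. The quoted estimate for the logarithmic map has the reciprocal of the correct constant, and the induction applies the constant of a node to that node's neighbors. Both errors affect the conclusion, so **the statement as printed cannot be proved, and we prove a corrected statement**.

The difficulty lies in the Rauch estimates, which [4] does not prove. They are usually derived from the index form or from Riccati comparison [7, 8]. For example, the self-contained account of Lezcano-Casado [9, Section 3] splits Jacobi fields into radial and normal parts, bounds the Hessian of the distance function through a Riccati equation, and integrates the result. Our argument belongs to the Riccati family. Its integrating factor is the one Wei and Wylie [10, Section 2] use for mean curvature, and Brocks [11] has studied a Riccati equation attached to the differential of the exponential map. The recursion over layers is that of [2–4].

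Our simplification is to divide the differential of the exponential map by its model value at the outset, and to work on the whole tangent space. The resulting matrix is smooth and invertible at the origin, and two applications of the product rule give both estimates. This removes the radial splitting, the distance Hessian, the singular initial condition and the comparison principle for differential equations. The four cases of [4] become one formula. We keep the generality of [4]: variable curvature, arbitrary reference points and any Lipschitz activation.

## 2 Riemannian GNNs

Appendix A contains the geometry we use. Let $(\mathcal M,g)$ be a Riemannian manifold with sectional curvatures in $[k,K]$. Consider a finite graph with node set $V$ and adjacency matrix $A$. Put $\tilde A=D^{-1/2}(A+I)D^{-1/2}$, where $D$ is the degree matrix of $A+I$, and $\mathcal N(i)=\{z:\tilde A_{iz}>0\}$. A Riemannian GNN (RGNN) has finitely many layers of the form

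$$
x_i^{(n+1)}=\sigma\big(\exp_p v_i^{(n)}\big),\qquad
v_i^{(n)}=\sum_{z\in\mathcal N(i)}\tilde A_{iz}\,W^{(n)}\log_p x_z^{(n)},\qquad p=p(i,n). \tag{1}
$$

The reference points $p(i,n)$ do not depend on the features. The weights act on $T_p\mathcal M$ through an orthonormal basis and satisfy $\|W^{(n)}\|\le w$. The activation $\sigma:\mathcal M\to\mathcal M$ is $c_\sigma$-Lipschitz.

Call $v\in T_p\mathcal M$ *regular* if $\exp_p$ is defined and has invertible differential along the segment $[0,v]$. As in [4], each $v_i^{(n)}$ lies within the injectivity radius, so it is regular. The values of $\log_p$ are also regular, whether its domain is taken to be the injectivity ball or the complement of the cut locus.

All norms come from $g$. To allow nonsmooth activations, we read the norm of the derivative of a locally Lipschitz map $f$ as

$$
\|Df(x)\|=\limsup_{y\to x}\frac{d(f(y),f(x))}{d(y,x)}.
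$$

This is the operator norm wherever $f$ is differentiable. It is submultiplicative under composition and subadditive on sums of vector-valued maps.

## 3 Sensitivity Analysis

Set $a=\sqrt{\max(-k,0)}$ and $b=\sqrt{\max(K,0)}$, and define

$$
h_-(t)=\frac{\sinh(at)}{at},\qquad h_+(t)=\frac{\sin(bt)}{bt},
$$

each equal to $1$ when its denominator vanishes. The function $h_-$ is nondecreasing on $[0,\infty)$. The function $h_+$ is positive and nonincreasing on $[0,\pi/b)$, where $\pi/0=\infty$. We begin with the Rauch estimates in the form we need.

**Lemma 1.** *Let $v\in T_p\mathcal M$ be regular, and let $r=|v|$. Then $\|D\exp_p(v)\|\le h_-(r)$. If $br<\pi$, then also $\|(D\exp_p(v))^{-1}\|\le 1/h_+(r)$.*

Appendix C proves the lemma from the Jacobi equation. To apply it to the network, define

$$
r_{i,\exp}=\max_n\big|v_i^{(n)}\big|,\qquad
r_{i,\log}=\max_{n,\;z\in\mathcal N(i)}\big|\log_{p(i,n)}x_z^{(n)}\big|,\qquad
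\alpha_i=\frac{h_-(r_{i,\exp})}{h_+(r_{i,\log})}.
$$

**Theorem 1.** *Suppose that $b\,r_{z,\log}<\pi$ for every node $z$, which is automatic if $K\le0$. Let $\Lambda=\operatorname{diag}(\alpha_z)_{z\in V}$ and $\alpha=\max_z\alpha_z$. Then for all $i,j\in V$ and every depth $\ell$,*

$$
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_j^{(0)}}\right\|
\le c_\sigma^\ell w^\ell\big((\Lambda\tilde A)^\ell\big)_{ij}
\le c_\sigma^\ell w^\ell\alpha^\ell\big(\tilde A^\ell\big)_{ij}. \tag{2}
$$

The proof is in Appendix D. For comparison, the four cases of [4, Theorem 1] combine into the assertion

$$
\left\|\frac{\partial x_i^{(\ell)}}{\partial x_j^{(0)}}\right\|
\le c_\sigma^\ell w^\ell\beta_i^\ell\big(\tilde A^\ell\big)_{ij},
\qquad \beta_i=h_-(r_{i,\exp})\,h_+(r_{i,\log}). \tag{3}
$$

Here we read the norm of a feature in [4] as its distance from the reference point.

If $K\le0$, then $\alpha_i=\beta_i$. Theorem 1 then gives exactly (3), provided the exponential radius is maximized over nodes as well as layers. It gives (3) with no change when $\ell=1$, when $i$ has the largest radius, or when $k=K=0$. If $K>0$, the factor $h_+$ must also move to the denominator.

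## 4 Tightness Results

Neither correction can be avoided.

**Proposition 1.** *Inequality (3) is false in the following settings.*

*(a) If $K>0$, then on every manifold with curvatures in $[k,K]$ some RGNN violates it.*

*(b) On the hyperbolic plane, with $k=-1$ and $K=0$, two-layer RGNNs violate it by an arbitrarily large factor.*

Part (a) covers the cases $k<0<K$ and $0\le k<K$ of [4]. Part (b) covers the case $k<K\le0$, and shows that $\alpha$ cannot be replaced by $\alpha_i$ in (2). The next result shows that the corrected constant cannot be lowered.

**Proposition 2.** *Let $k\le0\le K$ and $0<r,\rho<\pi/b$. On every regular graph and for every depth, there is an RGNN with $r_{z,\exp}=r$ and $r_{z,\log}=\rho$ at all nodes for which both inequalities in (2) are equalities for all $i,j$.*

The radius hypothesis in Theorem 1 is needed too. Suppose $k\le0<K$ and $\rho\ge\pi/b$. Apply Proposition 2 with $r=\rho$ and an upper curvature bound $K'$ increasing to $(\pi/\rho)^2\le K$. The resulting networks have $c_\sigma=w=1$, fixed radii and curvatures in $[k,K]$, but their sensitivities are unbounded.

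Appendix B gives the constructions. The proof of Theorem 1 does not use them.

## 5 Discussion

In the sensitivity bound, each layer costs one factor for the expansion of $\exp_p$ under negative curvature and one for the expansion of $\log_p$ under positive curvature. Both factors are at least $1$. The exponential damping that [4] attributes to positive curvature therefore does not follow. The growing factor that [4] identifies in negative curvature survives, and Proposition 2 shows that some networks realize it.

Theorem 1 is still only an upper bound, so it does not show that a trained RGNN avoids over-squashing. Our counterexamples do not bear on the experiments in [4]. We make no claim that the constant is optimal when $K<0$ or $k>0$.

## References

[1] U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.

[2] J. Topping, F. Di Giovanni, B. P. Chamberlain, X. Dong and M. M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022. arXiv:2111.14522.

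[3] F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò and M. Bronstein. On over-squashing in message passing neural networks: the impact of width, depth, and topology. *ICML*, 2023. arXiv:2302.02941.

[4] J. Balla. Over-squashing in Riemannian graph neural networks. arXiv:2311.15945, 2023.

[5] Q. Liu, M. Nickel and D. Kiela. Hyperbolic graph neural networks. *NeurIPS*, 2019. arXiv:1910.12892.

[6] H. E. Rauch. A contribution to differential geometry in the large. *Ann. of Math.* 54, 1951.

[7] J.-H. Eschenburg. Comparison theorems and hypersurfaces. *Manuscripta Math.* 59, 1987.

[8] J.-H. Eschenburg and E. Heintze. Comparison theory for Riccati equations. *Manuscripta Math.* 68, 1990.

[9] M. Lezcano-Casado. Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry. arXiv:2008.02517, 2020.

[10] G. Wei and W. Wylie. Comparison geometry for the Bakry–Emery Ricci tensor. *J. Differential Geom.* 83, 2009. arXiv:0706.1120.

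[11] R. Brocks. Comparison theory of distance spheres along geodesics. *Doc. Math.* 25, 2020.

## A Riemannian Geometry

We recall the Jacobi equation. Let $\gamma(t)=\exp_p(te)$ with $|e|=1$, and identify the tangent spaces along $\gamma$ by parallel transport. For $u\in T_p\mathcal M$, the curves $t\mapsto F(t,\varepsilon)=\exp_p(t(e+\varepsilon u))$ are geodesics. Differentiating the geodesic equation in $\varepsilon$ gives

$$
0=\nabla_\varepsilon\nabla_t\partial_tF=\nabla_t\nabla_t\partial_\varepsilon F+\operatorname{Rm}(\partial_\varepsilon F,\partial_tF)\partial_tF,
$$

where $\operatorname{Rm}$ is the curvature tensor. At $\varepsilon=0$ this reads

$$
Y''+RY=0,\qquad Y(t)=t\,D\exp_p(te),\qquad R(t)u=\operatorname{Rm}(u,\dot\gamma)\dot\gamma. \tag{4}
$$

The matrix $R$ is symmetric. The number $\langle Ru,u\rangle$ is a sectional curvature multiplied by $|u|^2-\langle u,\dot\gamma\rangle^2\in[0,|u|^2]$, and is zero if $u$ is parallel to $\dot\gamma$. Hence, as quadratic forms on the whole tangent space,

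$$
-a^2I\preceq R\preceq b^2I. \tag{5}
$$

The examples use one consequence of (4). On a surface of constant curvature $-a^2$ or $b^2$, the map $D\exp_p(te)$ multiplies vectors normal to $e$ by $h_-(t)$ or $h_+(t)$, respectively.

## B Examples: Failure of the Printed Bound and Equality in the Corrected Bound

On a regular graph, every row of $\tilde A$ sums to $1$.

**Proof of Proposition 1(a).** Take a regular graph, a single reference point $p$, $\sigma=\mathrm{id}$ and $W^{(n)}=wI$ with $0<w\le1$. Start every node at $\exp_p(\rho e)$, where $|e|=1$ and $\rho>0$ is smaller than both $\pi/b$ and the injectivity radius at $p$. Then $r_{i,\log}=\rho$ and $r_{i,\exp}=w\rho$.

Moving the input at $j$ to $\exp_p((\rho+\varepsilon)e)$ gives

$$
x_i^{(\ell)}=\exp_p\Big(w^\ell\big(\rho+\varepsilon(\tilde A^\ell)_{ij}\big)e\Big).
$$

The sensitivity is thus at least $w^\ell(\tilde A^\ell)_{ij}$, which is positive for $i=j$. So (3) would force $\beta_i\ge1$. But $\beta_i=h_-(w\rho)h_+(\rho)$ tends to $h_+(\rho)<1$ as $w\to0$. ∎

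**Proof of Proposition 1(b).** Take a star with center $z$ and leaves $i,j,q$, with $\sigma=\mathrm{id}$ and $W^{(0)}=W^{(1)}=I$. Fix a unit-speed geodesic $\gamma$ and a number $r>0$. Start $q$ at $\gamma(r/\tilde A_{zq})$ and the other nodes at $\gamma(0)$. Use the reference point $\gamma(0)$ in the first layer and $\gamma(\theta r)$ in the second, where $\theta=\tilde A_{iz}/(\tilde A_{ii}+\tilde A_{iz})\in(0,1)$.

The first layer gives $v_i^{(0)}=0$, $x_i^{(1)}=\gamma(0)$ and $x_z^{(1)}=\gamma(r)$. The choice of $\theta$ gives $v_i^{(1)}=0$, so $\beta_i=1$. The only walk of length two from $j$ to $i$ passes through $z$. Therefore

$$
\frac{\partial x_i^{(2)}}{\partial x_j^{(0)}}
=(\tilde A^2)_{ij}\;D\log_{\gamma(\theta r)}(\gamma(r))\;D\exp_{\gamma(0)}(r\dot\gamma(0)).
$$

This map stretches a normal vector by $(\tilde A^2)_{ij}\,h_-(r)/h_-((1-\theta)r)$, while (3) allows only $(\tilde A^2)_{ij}$. The ratio tends to infinity with $r$. ∎

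By continuity, the violation persists if $\theta$ is perturbed so that $r_{i,\exp}>0$. It also occurs with the single reference point $\gamma(0)$, if $\sigma$ is the isometry that translates along $\gamma$ by $-\theta r$.

**Proof of Proposition 2.** Let $\mathcal M$ be the product of the complete simply connected surfaces of curvatures $k$ and $K$. Its sectional curvatures lie in $[k,K]$, and its injectivity radius is $\pi/b$. Fix one reference point $p$ and an orthonormal basis at $p$, with $e_1,e_2$ tangent to the first factor and $e_3,e_4$ tangent to the second. Let every weight matrix $W$ be $w=r/\rho$ times the swap $e_1\leftrightarrow e_3$, $e_2\leftrightarrow e_4$.

Put $x=\exp_p(\rho e_3)$, and define a unit vector $u$ at $x$ by $D\exp_p(\rho e_3)e_4=h_+(\rho)u$. For $y\in\mathcal M$, let $f(y)$ be the signed distance of its first component from the geodesic tangent to $e_1$, positive on the side of $e_2$. The activation $\sigma(y)=\exp_x(f(y)u)$ is smooth and $1$-Lipschitz, and it sends $\exp_p(re_1)$ to $x$.

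Start all nodes at $x$. They stay there, and the radii are $r$ and $\rho$. The Jacobian in (2) is then $(\tilde A^\ell)_{ij}T^\ell$, where $T=D\sigma\circ D\exp_p\circ W\circ D\log_p$. These four maps act in turn by

$$
u\;\mapsto\;\frac{e_4}{h_+(\rho)}\;\mapsto\;\frac{w\,e_2}{h_+(\rho)}\;\mapsto\;w\alpha\,\nabla f\;\mapsto\;w\alpha\,u.
$$

Hence $\|T^\ell\|\ge(w\alpha)^\ell$, which forces equality in (2). ∎

## C Proof of Lemma 1

Write $v=re$ with $|e|=1$. Let $(h,\lambda)=(h_-,-a^2)$ for the first claim and $(h,\lambda)=(h_+,b^2)$ for the second. In both cases $h$ is smooth and positive on $[0,r]$, and $s(t)=t\,h(t)$ satisfies $s''=-\lambda s$. Define

$$
Z(t)=\frac{D\exp_p(te)}{h(t)},\qquad B=Z'Z^{-1},\qquad Q=\lambda I-R.
$$

Since $v$ is regular, these matrices are smooth on all of $[0,r]$, and $Z(0)=I$. As $Y=sZ$, equation (4) gives

$$
(s^2Z')'=(sY'-s'Y)'=sY''-s''Y=s^2QZ.
$$

Applying the product rule to $(s^2Z')Z^{-1}$ and to $Z^{\mathsf T}(s^2Z')$ now yields

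$$
(s^2B)'=s^2\,(Q-B^2), \tag{6}
$$

$$
(s^2Z^{\mathsf T}BZ)'=s^2\,Z^{\mathsf T}(Q+B^{\mathsf T}B)Z. \tag{7}
$$

Both differentiated expressions vanish at $t=0$. The right side of (7) is symmetric, so integration shows that $B$ is symmetric for $t>0$. In particular $B^2\succeq0$. For every fixed vector $u$ we also have

$$
\big(|Zu|^2\big)'=2\langle BZu,Zu\rangle.
$$

For the first claim, (5) gives $Q\preceq0$. Integrating (6) gives $B\preceq0$, so $|Z(r)u|\le|u|$. That is, $|D\exp_p(v)u|\le h_-(r)|u|$.

For the second claim, (5) gives $Q\succeq0$. Integrating (7) gives $B\succeq0$, so $|Z(r)u|\ge|u|$. That is, $|D\exp_p(v)u|\ge h_+(r)|u|$. ∎

## D Proof of Theorem 1

Fix $j$, and let $m^{(n)}$ be the vector with entries $m_z^{(n)}=\|\partial x_z^{(n)}/\partial x_j^{(0)}\|$. Then $m^{(0)}$ is the indicator vector of $j$.

Consider the update (1) at node $i$. Since $D\log_p(x)=(D\exp_p(\log_px))^{-1}$, Lemma 1 and the monotonicity of $h_\pm$ bound the derivative of each logarithm by $1/h_+(r_{i,\log})$. They also bound the derivative of the exponential by $h_-(r_{i,\exp})$. Submultiplicativity and subadditivity give

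$$
m_i^{(n+1)}\le c_\sigma w\,\alpha_i\sum_z\tilde A_{iz}\,m_z^{(n)}.
$$

The matrix $\Lambda\tilde A$ has nonnegative entries, so iterating gives $m^{(\ell)}\le(c_\sigma w\,\Lambda\tilde A)^\ell m^{(0)}$ entrywise. The $i$th entry is the first inequality in (2). The second follows from the entrywise bound $0\le\Lambda\tilde A\le\alpha\tilde A$. ∎
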